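# A Fast-Growing Hierarchy of Streett Supermartingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Kura and Unno placed Streett supermartingales (SSMs) at the bottom of a hierarchy of certificates for almost-sure $\omega$-regular properties. Their comparison fixes the acceptance condition. We ask what SSMs can verify when only the *property* is fixed, so that the prover may choose the deterministic Streett automaton and add ghost variables.

We give an exact answer for Markov chains on arbitrary measurable spaces with a given initial state. SSMs verify precisely the $\omega$-regular properties that hold at a *primitive recursive rate*, which we define using Ketonen–Solovay large sets. For a recurrence property $\mathsf{GF}\,b$, this means that for some primitive recursive $f$ and every $t$, the event $b$ occurs between times $t$ and $f(t)$ with probability at least $1-1/t$.

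For recurrence properties, the number of Streett pairs corresponds to the Grzegorczyk class of $f$. If $k\ge3$, then $k$ pairs force a rate in $\mathcal E^k$, and $k+1$ pairs suffice for every such rate. Both inclusions are strict. On deterministic systems, $k$ pairs capture $\mathcal E^k$ exactly. By contrast, parity automata add no power for recurrence properties, however many priorities they have.

## 1 Introduction

### 1.1 Background and Motivation

To verify an $\omega$-regular property of a probabilistic program, one can compose the program with a deterministic Streett automaton and certify each acceptance pair $(A,B)$ separately. The certificate of Abate, Giacobbe and Roy [1] is a *Streett supermartingale* (SSM). This is a non-negative function that, in expectation, drops by at least $1$ on $A$, rises by at most a constant on $B$, and does not rise elsewhere.

Kura and Unno [13] removed the bound on $B$, obtaining *generalised* SSMs (GSSMs). They also introduced lexicographic and distribution-valued certificates, and proved that, in verification power,
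$$\mathrm{SSM}\subsetneq\mathrm{GSSM}\subsetneq\mathrm{LexGSSM}\subsetneq\mathrm{DVSSM}.$$
They identified the second class with positive recurrence and the last with almost-sure satisfaction.

**Limitations of existing work.** The first class was left without a characterisation. Moreover, the hierarchy concerns acceptance conditions, whereas a specification is a language with many automata. To see that this matters, take the program used in [13, Example 3.9] to separate SSMs from GSSMs:

```
while (true) { m := n; while (m > 0) { m := m - 1 }; n := n + 1 }
```

The outer loop is executed infinitely often. No SSM proves this for the obvious acceptance pair, because the inner loop takes longer and longer.

Now use an automaton that counts outer iterations modulo two, with one pair forbidding an endless even iteration and another forbidding an endless odd one. Each certificate can accumulate credit while the other is spending it. Both pairs then have linear SSMs (Example 2.3).

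This raises two questions. Which *properties* can SSMs verify? How does the answer depend on the number of pairs?

### 1.2 Our Contributions

Let $\mathrm{SSM}_k$ be the class of problems verifiable by SSMs with some ghost variables and some automaton with $k$ pairs, and let $\mathrm{SSM}_*=\bigcup_k\mathrm{SSM}_k$. For a class $\mathcal C$ of functions, let $\mathrm{Rec}(\mathcal C)$ consist of the recurrence problems for which some $f\in\mathcal C$ satisfies
$$\mathbb P[\,b\text{ does not occur during }[t,f(t)]\,]\le 1/t\qquad\text{for all }t\ge1.$$
Figure 1 summarises our results for recurrence properties.

$$\mathrm{SSM}_1\subsetneq\mathrm{SSM}_2\subsetneq\mathrm{SSM}_3\subsetneq\mathrm{Rec}(\mathcal E^3)\subsetneq\mathrm{SSM}_4\subsetneq\mathrm{Rec}(\mathcal E^4)\subsetneq\mathrm{SSM}_5\subsetneq\cdots$$
$$\mathrm{SSM}_*=\mathrm{Rec}(\text{primitive recursive})\subsetneq\text{almost-sure recurrence}$$

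*Figure 1. The hierarchy for $\mathsf{GF}\,b$. Here $\mathcal E^k$ is the $k$-th Grzegorczyk class, and $\mathcal E^3$ is the class of elementary functions.*

**Ideas behind the characterisation.** With high probability, an SSM bounds the number of visits to $A$ by a polynomial in the number of visits to $B$. We combine this bound with the recursive decomposition of a Streett automaton into strongly connected parts. Each level of the decomposition iterates the bound obtained at the level below, which produces the fast-growing functions.

For the converse, we treat pairs as accounts that finance one another. A fixed counter program keeps the accounts solvent for very long periods. One further pair covers the rare occasions when these periods are too short.

Our contributions are the following.

- We characterise $\mathrm{SSM}_*$ for all $\omega$-regular properties (Theorem 3.3). Apart from the specification, the ghost program depends only on the level of the rate. All but one of the certificates for each pair of the specification are simply ghost counters.
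- We establish Figure 1 and the exact correspondence with $\mathcal E^k$ on deterministic systems (Theorem 6.2 and Example 6.5). For recurrence properties, parity automata give only $\mathrm{SSM}_1$ (Proposition 6.1).
- We show that $\mathrm{SSM}_*$ contains every problem certified by LexGSSMs of primitive recursive growth (Theorem 6.3). It also contains all three separating examples of [13], including the one with no LexGSSM. A separation from GSSMs survives at Ackermannian waiting times.

## 2 Preliminaries

### 2.1 Markov Chains and Automata

A *labelled chain* $\mathcal M$ consists of a measurable space $S$, a Markov kernel $F$ on $S$, an initial state $x_1$, and a measurable labelling $\ell\colon S\to\Sigma$ into a finite alphabet. Its run is $X_1=x_1,X_2,\dots$, so time starts at $1$. We write $(\mathbb Xr)(x)=\int r\,\mathrm dF_x$. The chain is *deterministic* if every $F_x$ is a Dirac measure. An *invariant* is a measurable set $I\ni x_1$ such that $F_x(I)=1$ for all $x\in I$.

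An *automaton* is a finite, complete, deterministic automaton with pairs $(A_i,B_i)$ of disjoint sets of transitions. A run *satisfies* $(A,B)$ if it has finitely many $A$-steps or infinitely many $B$-steps. It is accepting if it satisfies every pair. Every $\omega$-regular language is recognised by such an automaton.

The product $\mathcal M\times\mathcal A$ moves from $(x,q)$ to $(x',\delta(q,\ell(x)))$, where $x'\sim F_x$. We regard $(x,q)$ as a member of $A_i$ or $B_i$ when the transition $(q,\ell(x))$ is.

For a set $b$ of letters, the *recurrence property* $\mathsf{GF}\,b$ has a one-state automaton. Its set $B$ consists of the $b$-transitions, and $A$ consists of all the others. Termination is the special case in which the $b$-states are absorbing.

### 2.2 Streett Supermartingales

**Definition 2.1** ([1]). An *SSM* for $(A,B)$ is a measurable function $r\colon I\to[0,\infty)$ on an invariant such that, for some constant $M>0$,
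$$\mathbb Xr\le r-\chi_A+M\chi_B\qquad\text{on }I.$$

Let $\#A(u)$ denote the number of $A$-steps at times at most $u$. If $r$ is an SSM, then $r(X_u)+\#A(u-1)-M\,\#B(u-1)$ is a supermartingale. Hence, for every bounded stopping time $\tau$,
$$\mathbb E[\#A(\tau-1)]\le r(x_1)+M\,\mathbb E[\#B(\tau-1)].\tag{1}$$

Putting acceptance on transitions is only a convenience. For state-based acceptance, store the previous transition $e$ in the automaton state and use the certificate $r+\chi_A(e)+M(1-\chi_B(e))$.

We model ghost variables by a *monitor*. It consists of a measurable space $V$, an initial value, and measurable maps $\mathrm{upd}\colon S\times V\to V$ and $\mathrm{out}\colon S\times V\to\Gamma$, with $\Gamma$ finite. The monitored chain moves from $(x,v)$ to $(x',\mathrm{upd}(x,v))$, where $x'\sim F_x$. Its label at $(x,v)$ is $(\ell(x),\mathrm{out}(x,v))$.

**Definition 2.2.** Let $L\subseteq\Sigma^\omega$ be $\omega$-regular. The problem $(\mathcal M,L)$ belongs to $\mathrm{SSM}_k$ if there are a monitor and an automaton $\mathcal A$ over $\Sigma\times\Gamma$, with at most $k$ pairs, such that:

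1. $\mathcal A$ accepts exactly the words whose $\Sigma$-projection lies in $L$;
2. every pair has an SSM on the product of the monitored chain with $\mathcal A$.

Condition 1 ranges over all sequences in $\Gamma^\omega$, including those that the monitor cannot produce. Thus no liveness argument can be hidden in the monitor.

**Example 2.3.** Start the introductory program at $(l_0,0,0)$. Its transitions are
$$(l_0,m,n)\to(l_1,n,n),\qquad(l_1,m+1,n)\to(l_1,m,n),\qquad(l_1,0,n)\to(l_0,0,n+1),$$
and $b$ holds at $l_0$. The $j$-th occurrence of $b$ is at time $\Theta(j^2)$, so (1) rules out an SSM for the one-state automaton.

Take instead an automaton whose state $q\in\{0,1\}$ flips on reading $b$. Let $A_i$ contain only the non-$b$ loop at $i$, and let $B_i$ contain all other transitions. This automaton recognises $\mathsf{GF}\,b$. On the invariant $m\le n$, define $r_i$ by the following table.

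| | $q=i$ | $q\ne i$ |
|---|---|---|
| $l_0$ | $0$ | $n$ |
| $l_1$ | $m+1$ | $n-m$ |

The function $r_i$ drops by $1$ on $A_i$ and rises by at most $1$ on $B_i$. The problem therefore lies in $\mathrm{SSM}_2$, and no monitor is needed. ∎

### 2.3 Large Sets

We use a version of the $\omega^d$-large sets of Ketonen and Solovay [11]. In this subsection, all sets are finite sets of positive integers. Sets $Y_1,Y_2,\dots$ are *consecutive* if each lies entirely below the next.

A set is *$0$-large* if it is non-empty. A non-empty set $Y$ is *$(d+1)$-large* if $Y\setminus\{\min Y\}$ contains $\min Y$ consecutive $d$-large sets. Let $N_d(Y)$ be the maximum number of consecutive $d$-large subsets of $Y$. This number is non-decreasing in $Y$ and non-increasing in $d$.

Define
$$G_0(t)=t+1,\qquad G_{d+1}(t)=G_d^{\,t}(t+1),$$
where superscripts denote iteration. Thus $G_1(t)=2t+1$ and $G_2(t)=2^t(t+2)-1$. The value $G_d(t)$ is monotone in both $d$ and $t$.

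These functions form a version of the fast-growing hierarchy, and we use the following classical facts [15]. For $d\ge2$, the iterates of $G_d$ belong to $\mathcal E^{d+1}$, and every unary function in $\mathcal E^{d+1}$ is bounded by one of them. The union of the classes $\mathcal E^k$ is the class of primitive recursive functions.

**Lemma 2.4.**

(a) A $d$-large subset of $[t,\infty)$ has maximum at least $G_d(t)-1$. For $c\ge1$, we have $N_d([t,u))\ge c$ if and only if $u\ge G_d^c(t)$.

(b) If $Y$ is cut into at most $p$ consecutive pieces, each with $N_d\le c$, then $N_d(Y)<p(c+1)$.

(c) If $Y\subseteq[s,\infty)$ and $N_d(Y)<G_{d+1}(s)$, then $N_{d+1}(Y)\le1$.

*Proof.* (a) Use induction on $d$, the case $d=0$ being immediate. Consider a $(d+1)$-large set with minimum $s\ge t$. Its $j$-th $d$-large subset has maximum at least $G_d^j(s+1)-1$, and $j=s$ gives the bound. Conversely, $[t,G_{d+1}(t))$ consists of the point $t$ followed by $t$ intervals of the form $[v,G_d(v))$, so it is $(d+1)$-large. Applying these two facts $c$ times gives the equivalence.

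(b) Each of a family of consecutive sets either lies in one piece or straddles a cut. At most one of them straddles each of the at most $p-1$ cuts.

(c) By (a), the second of two consecutive $(d+1)$-large subsets would have minimum at least $G_{d+1}(s)$. It would therefore contain that many consecutive $d$-large sets. ∎

## 3 Recurrence Levels and Streett Conditions

A run violates $(A,B)$ when an infinite set of $A$-steps is uninterrupted by $B$. We obtain a quantitative notion by replacing "infinite" with "large". Let $T$ be the set of times of $A$-steps. An interval of time is *$B$-free* if it contains no $B$-step.

**Definition 3.1.** Let $\mathrm{Bad}_{d,c}(t)$ be the event that some finite $B$-free interval $J\subseteq[t,\infty)$ satisfies $N_d(T\cap J)\ge c$. For $d\ge1$, the pair $(A,B)$ *has level $d$* in a chain if, for some $c\ge1$,
$$\mathbb P[\mathrm{Bad}_{d,c}(t)]=O(1/t).$$
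It holds *at a primitive recursive rate* if it has some level.

Level $d$ implies all higher levels. It also implies almost-sure satisfaction, since a violating run lies in $\mathrm{Bad}_{d,c}(t)$ for every $t$. For recurrence properties, the definition takes a familiar form.

**Lemma 3.2.** The pair for $\mathsf{GF}\,b$ has level $d$ if and only if, for some $c\ge1$,
$$\mathbb P\big[\,[t,G_d^c(t))\text{ is $B$-free}\,\big]=O(1/t).\tag{2}$$
Consequently, for $k\ge3$, it has level $k-1$ if and only if the problem lies in $\mathrm{Rec}(\mathcal E^k)$.

*Proof.* Here $T\cap J=J$ for every $B$-free $J$. So level $d$ implies (2) by Lemma 2.4(a).

Assume (2), and put $t_j=G_d^{cj}(t)\ge2^jt$. Suppose that $[s,u)\subseteq[t,\infty)$ is $B$-free and $u\ge G_d^{2c}(s)$. The least $t_j\ge s$ satisfies $t_j\le G_d^c(s)$, so $[t_j,t_{j+1})$ is $B$-free. Hence
$$\mathbb P[\mathrm{Bad}_{d,2c}(t)]=O\Big(\sum_j1/t_j\Big)=O(1/t).$$

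Finally, let $d=k-1$. If the probability in (2) is at most $C/t$ for a positive integer $C$, then $f(t)=G_d^c(Ct)$ witnesses membership in $\mathrm{Rec}(\mathcal E^k)$. Conversely, any witness $f\in\mathcal E^k$ lies strictly below some $G_d^c$, which gives (2). ∎

We can now state the characterisation.

**Theorem 3.3.** Let $\mathcal M$ be a labelled chain, and let $\mathcal D$ be any automaton for $L$, with $m$ pairs.

1. If $(\mathcal M,L)\in\mathrm{SSM}_k$, then every pair of $\mathcal D$ has level $k+1$ in $\mathcal M\times\mathcal D$. If $\mathcal D$ is the one-state automaton for $\mathsf{GF}\,b$ and $k\ge3$, then its pair has level $k-1$.
2. If every pair of $\mathcal D$ has level $d$ in $\mathcal M\times\mathcal D$, then $(\mathcal M,L)\in\mathrm{SSM}_{m(d+2)}$.

In particular, $(\mathcal M,L)\in\mathrm{SSM}_*$ if and only if every pair of $\mathcal D$ holds at a primitive recursive rate.

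It follows that the latter condition is independent of $\mathcal D$. It also follows that membership in $\mathrm{SSM}_*$ depends on $\mathcal M$ only through the law of its label sequence. Sections 4 and 5 prove the two parts.

## 4 From Streett Supermartingales to Recurrence Levels

### 4.1 Balanced Runs

Given pairs $(A_i,B_i)_{i\le k}$, call a run *$t$-balanced* if
$$\#A_i(u)\le t\,(\#B_i(u)+1)^3\qquad\text{for all }i\text{ and }u.$$

**Lemma 4.1.** If every pair has an SSM, then the run is $t$-balanced with probability $1-O(1/t)$.

*Proof.* By a union bound, it suffices to treat one pair. Let $\tau_j\le\infty$ be the time of the $j$-th $B$-step. Apply (1) to $\min(\tau_j,u)$ and let $u\to\infty$. This gives $\mathbb E[\#A(\tau_j-1)]\le Kj$, where $K=r(x_1)+M$. By Markov's inequality,
$$\mathbb P[\exists j:\ \#A(\tau_j-1)>tj^3]\le\sum_{j\ge1}\frac K{tj^2}\le\frac{2K}t.$$
For any $u$, the choice $j=\#B(u)+1$ satisfies $u\le\tau_j-1$. So the run is $t$-balanced outside the displayed event. ∎

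### 4.2 Decomposing the Automaton

Let $\mathcal A$, with pairs $(A_i,B_i)_{i\le k}$, witness $(\mathcal M,L)\in\mathrm{SSM}_k$. Fix a pair $(A,B)$ of $\mathcal D$. Let $H$ be the reachable part of the transition graph of $\mathcal A\times\mathcal D$, and let $n$ be its number of vertices. Every infinite path in $H$ that satisfies all the pairs $(A_i,B_i)$ also satisfies $(A,B)$.

A *loop* is the edge set of a non-empty closed walk in $H$ that avoids $B$. Its *height* is the number of sets $A_i$ that it meets. We need two observations.

- **(O1)** If a loop meets $A$, then for some $i$ it meets $A_i$ and avoids $B_i$. Otherwise, repeating the walk would satisfy every $(A_i,B_i)$ and violate $(A,B)$.
- **(O2)** A finite path within an edge set $D$ that avoids $B$ can be cut into at most $2n$ pieces. Each piece is a single step or stays in a loop contained in $D$. This follows by cutting along the strongly connected components of $D$.

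**Lemma 4.2.** Let $t\ge\max(10n,30)$. Suppose that a $t$-balanced run stays in a loop $C$ of height at most $h$ during an interval $J=[s,u]\subseteq[t,\infty)$. Then:

(a) $N_{h+1}(T\cap J)\le1$.

If, in addition, every edge belongs to $A\cup B$, then:

(b) $u+1\le s^{18}$ when $h\le2$;

(c) $N_{h-1}(J)\le2$ when $h\ge3$.

*Proof.* If $C$ avoids $A$, then $T\cap J$ is empty. In that case (a) holds, and the additional assumption cannot. By (O1), this covers $h=0$.

Otherwise, choose $i$ as in (O1). There is no $B_i$-step in $J$, so $\#B_i(u)\le s-1$ and
$$\#A_i(u)\le ts^3\le s^4.$$
Isolate the $A_i$-steps of $J$ and apply (O2) to the remaining intervals. Since $s^4+2n(s^4+1)\le s^5$, we obtain:

> $(\ast)$ $J$ can be cut into at most $s^5$ pieces. Each is a single step or stays in a loop contained in $C\setminus A_i$, whose height is at most $h-1$.

We also use $6s^5<2^s\le G_2(s)$, which holds for $s\ge30$.

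(a) By induction on $h$, the part of $T$ in each piece has $N_h\le1$. Lemma 2.4(b) gives $N_h(T\cap J)<2s^5\le G_{h+1}(s)$, as $h\ge1$. Now apply Lemma 2.4(c).

(b) Under the additional assumption, every loop meets $A$, so (O1) applies to every loop. If $C\setminus A_i$ contains no loop, then $|J|\le s^5$ by $(\ast)$.

Otherwise, $C\setminus A_i$ meets exactly one set $A_j$. By (O1), every loop inside $C\setminus A_i$ meets $A_j$ and avoids $B_j$. Thus $B_j$-steps in $J$ occur only among the single steps in $(\ast)$. It follows that $\#B_j(u)+1\le s+s^5\le2s^5$, and so $\#A_j(u)\le8s^{16}$.

The set $C\setminus(A_i\cup A_j)$ contains no loop. Hence any $n$ successive steps in $J$ include a step in $A_i\cup A_j$, and
$$|J|\le n(s^4+8s^{16}+1)\le s^{17}.$$
In either case, $u+1=s+|J|\le s^{18}$.

(c) Let $h=3$. By (b), a piece in $(\ast)$ that starts at time $v$ ends before time $v^{18}$. Therefore
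$$u+1\le s^{18^{s^5}}\le2^{2^{6s^5}}<2^{2^{2^s}}\le G_2^3(s),$$
and $N_2(J)\le2$ by Lemma 2.4(a).

For $h\ge4$, each piece has $N_{h-2}\le2$ by induction. So $N_{h-2}(J)<3s^5\le G_{h-1}(s)$, and Lemma 2.4(c) gives $N_{h-1}(J)\le1$. ∎

*Proof of Theorem 3.3(1).* Let $t\ge\max(10n,30)$, and consider a $t$-balanced run. By (O2), any finite $B$-free interval $J\subseteq[t,\infty)$ splits into at most $2n$ pieces. Each is a single step or falls under Lemma 4.2 with $h=k$.

Lemma 2.4(b) gives $N_{k+1}(T\cap J)<4n$. For a recurrence property and $k\ge3$, it gives $N_{k-1}(J)<6n$. By Lemma 4.1, the runs that are not $t$-balanced have probability $O(1/t)$. ∎

## 5 From Recurrence Levels to Streett Supermartingales

Fix a pair $(A,B)$ of $\mathcal D$ that has level $d$, with constant $c$. Put $k=d+1$ and $M=4k+1$. Both the monitor and the automaton below simulate $\mathcal D$, so both can recognise $A$-steps and $B$-steps.

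### 5.1 The Monitor

The monitor keeps $k$ *accounts*, whose balances $z_1,\dots,z_k$ are initially $M$. It also keeps an initially empty stack of at most $k-1$ distinct accounts. At each step it does the following.

1. At an $A$-step, it updates the stack.
   - If the stack has fewer than $k-1$ entries, it pushes an off-stack account of greatest balance.
   - Otherwise, it pops entries for as long as the top account has balance $0$. If this empties the stack, it pushes an account of greatest balance.
2. At an $A$-step, it then subtracts $1$ from the top account and outputs the stack.
3. At every step, it adds $M$ to each account that is off the stack.

Ties are broken by index. The output alphabet $\Gamma$ is the set of non-empty stacks. At steps outside $A$, the output is an arbitrary fixed letter.

Some account is off the stack at every step and receives $M$. Consequently, a newly pushed account has positive balance. Together with the popping rule, this shows that balances never become negative.

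The bottom entry of the stack has *depth* $1$. The *life* of an entry is the set of times of $A$-steps from its push, inclusive, to its pop, exclusive. A *round* is the life of an entry of depth $1$. It is *complete* once that entry is popped.

**Lemma 5.1.** On every input word, every complete round is $d$-large.

*Proof.* Consider an entry pushed at time $u$. Call it *rich* if the accounts that are off the stack just before the push have total balance at least $2ku$. The account chosen for a rich entry has balance $p\ge2u$.

The sum of all balances starts at $kM$ and grows by at least $M-1=4k$ at each step. Hence every entry of depth $1$ is rich. It therefore suffices to prove, by downward induction on $j$, that a rich entry of depth $j$ that is eventually popped has a $(k-j)$-large life.

The account receives nothing while it is on the stack, so it pays exactly $p$ times. If $j=k-1$, the life has minimum $u$ and has $p\ge u+1$ elements. It is therefore $1$-large.

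Let $j<k-1$. After each payment, the next $A$-step pushes a *child* entry of depth $j+1$. This child is popped before its parent pays again or is popped. So there are $p$ children, with consecutive lives, and the $e$-th child is pushed at a time $u'\ge u+e$.

Let $U$ be the set of accounts outside the lowest $j$ entries. At every step in $[u,u')$, some member of $U$ is off the stack, and at most one unit is paid. The total balance of $U$ just before the child is pushed is thus at least $4k(u'-u)$. If $e\ge u$, then $u'\ge2u$, and this total is at least $2ku'$.

Hence children $u,\dots,2u$ are rich. By induction, their lives are $(k-j-1)$-large. They lie above $u$, so the life of the parent is $(k-j)$-large. ∎

### 5.2 The Automaton

The automaton stores a stack $\rho$, initially empty. At an $A$-step it reads a stack $\sigma\in\Gamma$ and replaces $\rho$ by $\sigma$. This step is a *restart* unless the old $\rho$ is non-empty and one of $\rho,\sigma$ is a prefix of the other, reading from the bottom. At other steps, the automaton ignores the $\Gamma$-letter.

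The automaton also counts restarts since the last $B$-step, or since time $1$ if there was none, saturating at $c$. A restart is a *failure* if this count already equals $c$.

There are $k+1$ pairs, defined using the stack stored after the step.

- For $1\le i\le k$, the set $A_i$ consists of the $A$-steps with $i$ on top. The set $B_i$ consists of the $B$-steps and the steps with $i$ off the stack.
- The set $A_0$ consists of the failures, and $B_0=B$.

**Lemma 5.2.** On every word over $\Sigma\times\Gamma$, these $k+1$ pairs are all satisfied if and only if $(A,B)$ is satisfied.

*Proof.* Since $A_i\subseteq A$ and $B\subseteq B_i$, satisfaction of $(A,B)$ implies satisfaction of every pair.

Suppose that there are infinitely many $A$-steps and finitely many $B$-steps. If there are infinitely many restarts, then there are infinitely many failures, and pair $0$ is violated.

Otherwise, successive stacks are eventually comparable in the prefix order. Let $j\ge1$ be the least stack length that occurs at infinitely many $A$-steps. From some time on, all stacks have length at least $j$, and their lowest $j$ entries do not change. The account $i$ at depth $j$ then stays on the stack forever and is on top at infinitely many $A$-steps. Pair $i$ is violated. ∎

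### 5.3 The Certificates

*Proof of Theorem 3.3(2).* Restrict the product to states whose monitor and automaton components are jointly reached on some finite $\Sigma$-word. These states form an invariant. On it the two stacks agree, and $r_i=z_i$ is an SSM for $(A_i,B_i)$ for $1\le i\le k$, by the definition of the monitor.

It remains to treat pair $0$. Let $u_j$ be the starting time of the $j$-th round, when it exists. Lemmas 5.1 and 2.4(a) give $u_{j+1}\ge G_d(u_j)>2u_j$, so $u_j\ge2^{j-1}$.

The monitor causes restarts only at the starts of rounds. If round $j$ starts with a failure, then $j>c$, and rounds $j-c,\dots,j-1$ are complete and lie in one $B$-free interval. By Lemma 5.1, the event $\mathrm{Bad}_{d,c}(2^{j-c-1})$ occurs. Therefore
$$\mathbb E[\text{number of failures}]\le\sum_{j>c}\mathbb P[\mathrm{Bad}_{d,c}(2^{j-c-1})]<\infty.$$

Let $r_0=\sum_{j\ge0}\mathbb X^j\chi_{A_0}$ be the expected number of future failures. This function is measurable, is finite at the initial state, and satisfies $r_0=\chi_{A_0}+\mathbb Xr_0$. Thus $\{r_0<\infty\}$ is an invariant, and $r_0$ is an SSM on it.

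Run one copy of the construction for each pair of $\mathcal D$. The resulting automaton has $m(d+2)$ pairs, and it recognises the required language by Lemma 5.2. ∎

For deterministic chains, pair $0$ can be removed.

**Proposition 5.3.** If $\mathcal M$ is deterministic and $\mathcal D$ has a single pair, of level $d$, then $(\mathcal M,L)\in\mathrm{SSM}_{d+1}$.

*Proof.* The unique run has a finite number $K$ of failures. Delete pair $0$, and let the automaton count failures. At failure $K+1$, it moves permanently to a mode in which pair $1$ is $(A,B)$ and the other pairs are empty.

Words that enter this mode are judged correctly. Other words have finitely many failures and are judged correctly by Lemma 5.2. The states from which the new mode is almost surely never entered form an invariant. On its intersection with the previous invariant, the balances are still SSMs. ∎

## 6 The Hierarchy

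### 6.1 Parity Automata

A parity automaton labels its transitions with priorities. It accepts when the least priority seen infinitely often is even. Its Streett pairs are
$$(\text{priority }p,\ \text{priority}<p)\qquad\text{for odd }p.$$
These pairs are nested, so they cannot finance one another in a cycle.

**Proposition 6.1.** Suppose that $\mathsf{GF}\,b$ is verified as in Definition 2.2 with a parity automaton. Then $\mathcal M$ itself has an SSM for the one-state automaton. In particular, this holds for every recurrence problem in $\mathrm{SSM}_1$.

*Proof.* Let the automaton have $n$ states, and let $\tau$ be a bounded stopping time. Write $\nu_p$ for the expected number of steps of priority $p$ before $\tau$, and $\beta$ for the expected number of $b$-steps before $\tau$.

For odd $p$, inequality (1) bounds $\nu_p$ by a constant multiple of $1+\sum_{p'<p}\nu_{p'}$.

For even $p$, consider a stretch with no $b$-step and no priority below $p$. It contains at most $n$ steps of priority $p$. Otherwise two of them would start in the same state, giving an accepting cycle without $b$. Hence $\nu_p\le n(1+\beta+\sum_{p'<p}\nu_{p'})$.

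Induction on $p$ gives $\sum_p\nu_p\le K(1+\beta)$, with $K$ independent of $\tau$. Let $B\subseteq S$ be the set of $b$-states, and put $g=\chi_{S\setminus B}-K\chi_B$. Then
$$\mathbb E\Big[\sum_{u<\tau}g(X_u)\Big]\le K.$$

We finish with the usual optimal stopping construction. Put $v_0=0$ and $v_{j+1}=\max(0,g+\mathbb Xv_j)$. The value $v_j(x_1)$ equals the displayed expectation for
$$\tau=\min\{u: v_{j+1-u}(X_u)=0\}\le j+1.$$
So the increasing limit $v$ satisfies $v(x_1)\le K$. By monotone convergence, $v\ge g+\mathbb Xv$. Therefore $v$ is an SSM on the invariant $\{v<\infty\}$.

For the last assertion, a single pair $(A_1,B_1)$ is the parity condition with priority $2$ on $B_1$, priority $3$ on $A_1$, and priority $4$ elsewhere. ∎

### 6.2 Counting Streett Pairs

**Theorem 6.2.** For recurrence properties, $\mathrm{SSM}_1\subsetneq\mathrm{SSM}_2\subsetneq\mathrm{SSM}_3$. For every $k\ge3$,
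$$\mathrm{SSM}_k\subsetneq\mathrm{Rec}(\mathcal E^k)\subsetneq\mathrm{SSM}_{k+1},$$
and $\mathrm{SSM}_k$ and $\mathrm{Rec}(\mathcal E^k)$ coincide on deterministic chains.

*Proof.* The inclusions follow from Theorem 3.3 and Lemma 3.2. Proposition 5.3 then gives the deterministic case. Example 2.3 and Proposition 6.1 separate $\mathrm{SSM}_1$ from $\mathrm{SSM}_2$.

*Deterministic witnesses.* For $d\ge2$, let $\mathcal M_d$ be the chain $X_t=t$ in which $b$ holds exactly at the times $t_1=1$, $t_{j+1}=G_d(t_j)$. Every interval $[t,G_d^2(t))$ contains an occurrence of $b$. So $\mathcal M_d$ has level $d$, and it lies in $\mathrm{SSM}_{d+1}$ by Proposition 5.3.

The $B$-free interval $[t_j+1,t_{j+1})$ has $N_{d-1}\ge t_j$, so $\mathcal M_d$ does not have level $d-1$. Thus $\mathcal M_k$ separates $\mathrm{Rec}(\mathcal E^k)$ from $\mathrm{SSM}_{k+1}$.

Suppose that $\mathcal M_2$ were in $\mathrm{SSM}_2$. By Lemma 4.1, its unique run would be $t$-balanced for all large $t$. By (O2) and Lemma 4.2(b), every $B$-free interval starting at a large time $s$ would end before $s^{18^{2n}}$. This contradicts $t_{j+1}\ge2^{t_j}$. So $\mathrm{SSM}_2\ne\mathrm{SSM}_3$.

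*A probabilistic witness.* Let $k\ge3$ and $G=G_{k-1}$. Let $\tau$ have the distribution
$$\mathbb P[\tau=G^4(2^j)]=2^{-j}\qquad(j\ge1).$$
Consider the Markov chain with $X_t=t$ for $t<\tau$ and $X_t=\bot$ for $t\ge\tau$, where $b$ holds only at $\bot$. Since $\mathbb P[\tau>G^4(2t)]\le1/t$, it lies in $\mathrm{Rec}(\mathcal E^k)$.

Suppose that it lies in $\mathrm{SSM}_k$. Until absorption, all runs follow the same infinite path in the graph $H$. This path avoids $B$, so it eventually stays in one loop. For large $t$, Lemmas 4.2(c) and 2.4(a) then show that every $t$-balanced run has $\tau<G^3(t)$. Hence $\mathbb P[\tau\ge G^3(t)]=O(1/t)$. Taking $t=G(2^j)\ge2^{2^j}$ gives $2^{-j}=O(2^{-2^j})$, a contradiction. ∎

The separations between consecutive classes $\mathrm{SSM}_k$ also hold without monitors. In $\mathcal M_d$, the state of the monitor is a function of the state of the chain, so its output can be included in the labelling.

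### 6.3 Comparison with Generalised Streett Supermartingales

A *LexGSSM* [13] for $(A,B)$ can be described as a measurable map $r\colon I\to[0,\infty)^m$ on an invariant, together with a measurable index $\iota\colon I\setminus B\to\{1,\dots,m+1\}$. The conditions are:

- $\mathbb Xr_j(x)\le r_j(x)$ for $j<\iota(x)$;
- $\mathbb Xr_j(x)\le r_j(x)-1$ for $j=\iota(x)\le m$;
- $\iota(x)\le m$ for $x\in A$.

GSSMs are the case $m=1$. We say that $r$ has *primitive recursive growth* if some primitive recursive $f\ge1$ satisfies
$$\mathbb P\big[\max_jr_j(X_s)>f(s)\big]\le s^{-2}\qquad\text{for all }s.$$

**Theorem 6.3.** Let $\mathcal D$ be an automaton for $L$. If every pair has a LexGSSM of primitive recursive growth on $\mathcal M\times\mathcal D$, then $(\mathcal M,L)\in\mathrm{SSM}_*$.

*Proof.* Fix a pair. Let $Z_{s,j}$ count the steps of index $j$ from time $s$ until the first step that lies in $B$ or has index below $j$. Optional stopping gives $\mathbb E[Z_{s,j}\mid X_s]\le r_j(X_s)$. Hence $\mathbb P[Z_{s,j}>s^2f(s)]\le2s^{-2}$. So, with probability $1-O(1/t)$, we have $Z_{s,j}\le s^2f(s)$ for all $s\ge t$ and all $j\le m$. Work on this event.

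Choose $e$ such that $4s^2f(s)+2\le G_{e+1}(s)$ for all large $s$, and let $t$ be large. We claim that every finite $B$-free interval $J\subseteq[t,\infty)$ whose indices are all at least $j$ satisfies
$$N_{e+m+1-j}(T\cap J)\le1.$$

Use downward induction on $j$. For $j=m+1$, the set $T\cap J$ is empty. For $j\le m$, let $s=\min J$ and isolate the steps of index $j$. This cuts $J$ into at most $2s^2f(s)+1$ pieces. By induction, the part of $T$ in each piece has $N_{e+m-j}\le1$. Lemma 2.4(b) and (c) prove the claim.

The case $j=1$ shows that the pair has level $e+m$. Now apply Theorem 3.3. ∎

For example, take a program with polynomial updates, sampling from finitely many bounded distributions, and a fixed initial state. Its variables are bounded by $2^{2^{O(s)}}$ at time $s$. Every certificate made of finitely many polynomial pieces therefore has primitive recursive growth.

For such programs, Theorem 6.3 covers the polynomial LexGSSMs synthesised in [13]. Through the translation in [13, Section 5.4], it also covers the progress-measure certificates synthesised there. We do not claim that the resulting SSM $r_0$ is polynomial.

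**Example 6.4.** The other two separating examples of [13] belong to $\mathrm{SSM}_4$, from any initial state.

The symmetric random walk on $\mathbb Z$ has no LexGSSM for recurrence of $0$ [13, Example 4.12]. At time $t$ it is at distance $O(t)$ from $0$. From position $x$, it avoids $0$ for $p$ steps with probability $O(|x|/\sqrt p)$. Taking $p=t^4$ shows that (2) holds with $d=2$.

The chain of [13, Example 3.8] counts down to $0$ and then jumps to $2^j$ with probability $2^{-j}$, for $j\ge1$. It has no GSSM for $(\{x\ge2\},\{1\})$. One of its first $t$ jumps exceeds $t^2$ with probability $O(1/t)$. Otherwise, it visits $1$ during $[t,O(t^2)]$. Thus recurrence of $1$ has level $2$. So does the given pair, whose set $A$ is smaller.

In both cases, Theorem 3.3(2) gives four pairs. ∎

**Example 6.5.** Let $X_t=t$, and let $b$ hold exactly at the times $t_1=1$, $t_{j+1}=G_j(t_j)$. The distance to the next occurrence of $b$ is a GSSM. However, $N_d([t_j+1,t_{j+1}))\ge t_j$ whenever $j>d$. The pair has no level, so the problem lies outside $\mathrm{SSM}_*$. ∎

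Thus $\mathrm{SSM}_*$ is incomparable with both the GSSM class and the LexGSSM class for the one-state automaton.

## 7 Related Work

**Supermartingales for $\omega$-regular properties.** SSMs were introduced in [1] and extend the recurrence certificates of [6]. The closest work is that of Kura and Unno [13]. Their separations concern a fixed acceptance condition and are consistent with ours. Proposition 6.1 extends their first separation to all parity automata and all monitors.

Abate, Giacobbe, Ichtchenko and Roy [2] obtain complete scalar certificates on countable chains through new proof rules. Our question instead concerns the exact reach of the original rule. Abate et al. [3] construct certificates from value functions, assuming uniform bounds on expected hitting times or visit counts.

Takisaka, Qing and Zhang [18] observe that a LexGSSM is a sequence of GSSMs for derived pairs. This is a precedent for gaining power by changing the pairs. Their certificates have no bound on the increase in $B$, and their derived pairs are nested. Both [3] and [18] use the name "Streett supermartingale" for what we call a GSSM.

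**Fast-growing bounds in termination analysis.** Primitive recursive bounds are well known in non-probabilistic termination. They arise for controlled bad sequences and ranking functions [9, 16], and for transition invariants [4, 17]. The analysis in [17] also uses large sets. Termination times of vector addition systems have been classified asymptotically [5], including within the Grzegorczyk hierarchy [12].

Our proofs borrow from this tradition. The monitor is a relative of the weak computation of fast-growing functions by Petri nets [14], and its stack resembles an appearance record [10]. The decomposition in Section 4 is the classical one for Streett emptiness [8], and Proposition 6.1 ends with a standard optimal stopping argument [7]. To our knowledge, the connection between these hierarchies and the power of SSMs is new, as is the characterisation for general Markov chains.

## 8 Conclusions and Future Work

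When the automaton and ghost variables may be chosen, SSMs verify exactly the $\omega$-regular properties that hold at a primitive recursive rate. The number of Streett pairs is a proof resource even for $\mathsf{GF}\,b$, which needs only one pair to be expressed. Reducing the number of pairs, or converting to a parity automaton, can therefore destroy a certificate.

Several questions remain. For a fixed $k\ge2$, we have not characterised $\mathrm{SSM}_k$ exactly on probabilistic chains. We have also not characterised verifiability without monitors, or treated nondeterminism. On the practical side, Example 2.3 suggests that a synthesis tool could search over small equivalent automata as well as over templates.
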